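# Integral Conditions for Admissibility in the Stein Problem with an Unknown Spherical Error Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $p\ge3$ regression coefficients with $n\ge1$ residual degrees of freedom, when the errors are spherically symmetric with unknown scale and unknown density. For Stein-type estimators with a bounded nonnegative shrinkage function, not assumed continuous, we give a necessary and sufficient condition for admissibility among equivariant estimators. An explicit beta integral must extend to a multiply monotone function of order $(p+n)/2+1$, and a recurrence integral must diverge. Assuming unimodal errors raises the order by one, and assuming normality raises it to infinity. The same condition characterizes admissibility among all estimators when the shrinkage function has a limit, with a mild rate of convergence if that limit is the James–Stein constant. It follows that an estimator of this type which can be improved equivariantly under normality can be improved simultaneously for all $k$-monotone error densities, for some finite $k$.

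*Key words and phrases:* Admissibility, generalized Bayes estimator, integral inequality, linear regression model, multiply monotone function, robustness, spherically symmetric distribution, Stein problem.

## 1. Introduction

For a normal mean with known variance, Brown (1971) determined where the improvements begun by Stein (1956) and James and Stein (1961) have to stop. An estimator with bounded risk is admissible if and only if it is generalized Bayes and an associated diffusion is recurrent. When the scale is estimated from residuals, a new feature appears: the standard improvements hold for all spherically symmetric errors at once (Cellier, Fourdrinier and Robert (1989), Kubokawa and Srivastava (2001)). One would therefore like to know which estimators admit such a distribution-free improvement. This paper gives a counterpart of Brown's theorem for that problem.

Let $Y=(X,U)\in\mathbb R^p\times\mathbb R^n$, with $p\ge3$ and $n\ge1$, have density $f(\|x-\theta\|^2+\|u\|^2)$. The loss is $\|\hat\theta-\theta\|^2$; dividing it by the error variance changes none of our comparisons. We consider a decreasing sequence of models for the unknown $f$.

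- $\mathcal F_0$ consists of all $f$ with finite second moment.
- For $1\le k<\infty$, $\mathcal F_k$ consists of the $k$-monotone members of $\mathcal F_0$, those of the form $f(z)=\int(\rho-z)_+^{k-1}\Lambda(d\rho)$ with $\Lambda\ge0$. Thus $\mathcal F_1$ is the class of unimodal densities.
- $\mathcal F_\infty$ consists of the scale mixtures of normal densities in $\mathcal F_0$. Domination in $\mathcal F_\infty$ is the same as domination in the normal model with unknown variance.

An estimator is *admissible in $\mathcal F_k$* if no estimator has risk at most as large for every $(\theta,f)\in\mathbb R^p\times\mathcal F_k$ and smaller for some. The estimators equivariant under changes of scale and orthogonal transformations of $X$ and $U$ are
$$\hat\theta_\psi=(1-\psi(W)/W)X,\qquad W=\|X\|^2/\|U\|^2 .$$
Throughout, the function $\psi$ under study is **measurable, nonnegative and bounded**. Its competitors need not be nonnegative or bounded. For this class, Kubokawa (2009) proved minimaxity under normality from the integral inequality
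$$\mathcal I(w)=\psi^2(w)+2\psi(w)-(n+p)\int_0^1z^{n/2}\psi(w/z)\,dz\le0. \tag{1.1}$$

Put $h=(p+n)/2$, $a_0=(p-2)/(n+2)$ and $\tau=w/(1+w)$, and define
$$m(\tau)=\Big(\frac{1+w}2\Big)^{h}\exp\Big\{-h\int_1^w\frac{\psi(z)\,dz}{z\{1+\psi(z)\}}\Big\},\qquad
\Omega(w)=\exp\Big\{\frac{n+2}2\int_1^w\frac{a_0-\psi(z)}{z\{1+\psi(z)\}}dz\Big\},$$
$$H(\tau)=\mathcal Bm(\tau)=\frac1{B(p/2,n/2)}\int_0^1z^{p/2-1}(1-z)^{n/2-1}m(\tau z)\,dz .$$
Our conditions are the following, where $\mu$ denotes some nonnegative measure.

**(M$_k$)** $H$ is finite on $(0,1)$, and there $H(\tau)=c+\int_{(-\infty,1)}(\tau-t)_+^{h+k}\mu(dt)$ with $c\ge0$.

**(M$_\infty$)** $H$ is finite on $(0,1)$, and there $H(\tau)=\int_{[0,\infty)}e^{\lambda\tau}\mu(d\lambda)$.

**(R)** $\int_1^\infty\{w\Omega(w)\}^{-1}dw=\infty$.

In the terminology of Williamson (1956), (M$_k$) says that $H(1-z)$ extends to an $(h+k+1)$-times monotone function of $z>0$.

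After preparing a risk expression in Section 2, we prove in Section 3 that, for every $0\le k\le\infty$, $\hat\theta_\psi$ is admissible in $\mathcal F_k$ among equivariant estimators if and only if (M$_k$) and (R) hold.

In Section 4, we show that (M$_k$) and boundedness of $\Omega$ on $[1,\infty)$ give admissibility among all estimators. Admissibility among all estimators is left undecided only when (M$_k$) and (R) hold and $\Omega$ is unbounded. This cannot happen if $\psi$ has a limit other than $a_0$, or if $\int_1^\infty|\psi(w)-a_0|w^{-1}dw<\infty$.

In Section 5, we turn (M$_k$) for finite $k$ into an explicit test and derive the robustness statement of the abstract. We also construct minimax estimators that are admissible in $\mathcal F_k$ but not in $\mathcal F_{k+1}$. For $p=3$ and $k=0$, the example is non-differentiable and satisfies (1.1) while violating the differential inequality of Efron and Morris (1976). So the additional generality of (1.1) reaches admissible estimators once the error density is unknown.

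The closest earlier results concern a fixed error density. Maruyama and Strawderman (2020) gave sufficient conditions on a prior density for admissibility among equivariant estimators under a given spherical law with unknown scale. Maruyama and Strawderman (2021, 2023) proved admissibility among all estimators for a hierarchical family of priors under normality. Maruyama and Strawderman (2017) located a logarithmic boundary, of the kind expressed by (R), for improvement through the unbiased estimator of risk. Recovering a marginal function from an estimator, as we do with $m$, is familiar for known variance (Strawderman and Cohen (1971)). Here the error density varies over a nonparametric class, no regularity of the prior is assumed, and the conditions are necessary as well as sufficient.

## 2. Integral Expression of the Risk

### 2.1. Kernels and the beta integral

Fix $k$. The letters $c,C$ denote positive constants depending only on $p,n,k,\psi$, and $\asymp$ means that a ratio lies between two such constants. Put
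$$s=1-\tau,\qquad \beta=\tau^{p/2}s^{n/2-1},\qquad \varphi(\tau)=1-\psi(w)/w,\qquad \omega=s^{n/2+1}m .$$
Since $p\ge3$, both $1/\tau$ and $\varphi$ belong to $L^2(\beta)$. Differentiation gives $m'/m=h\varphi/\{s(1+\psi)\}\le h/s$ almost everywhere. Hence
$$m(T)\le m(\tau)\{s/(1-T)\}^h\qquad(\tau\le T<1). \tag{2.1}$$
It also gives $(d/dw)\log(\omega/\Omega)=O(w^{-2})$, so that $\omega\asymp\Omega$ for $w\ge1$. Thus (R) means $\int_{1/2}^1d\tau/(s\omega)=\infty$.

For functions $G$ and $v$ of $\tau$, define
$$\mathcal KG=hG+\tau G',\qquad \mathcal EG=G'-\varphi\,\mathcal KG=s(1+\psi)\,m\,(G/m)',$$
$$\Delta(G,v)=\int_0^1\beta\{(\mathcal KG)v^2-2(\mathcal EG)v\}\,d\tau .$$
Almost everywhere,
$$\mathcal Em=0,\qquad \mathcal Km=\frac{hm}{s(1+\psi)}\asymp\frac ms . \tag{2.2}$$

For $t<1$ and $\bar x\in\mathbb R^p$ with $\|\bar x\|^2=\tau$, let
$$G_t^0(\tau)=c_*\int_{\|\xi-\bar x\|^2\le\tau-t}\|\xi\|^n d\xi,$$
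where $c_*$ is $2h$ divided by the area of the unit sphere in $\mathbb R^p$. Let $\nu_t^0$ be the uniform measure on the boundary of this ball, scaled so that $c_*d\xi=\nu^0_t(d\xi)\,dt$.

For $k=0$, put $G_t=G^0_t$ and $\nu_t=\nu^0_t$. Otherwise put $\lambda=1/(1-t)$ and
$$f_t(z)=\frac{(1-t-z)_+^{k-1}}{B(k,h+1)}\quad(k<\infty),\qquad f_t(z)=\frac{\lambda^{h+1}e^{\lambda(1-z)}}{\Gamma(h+1)}\quad(k=\infty),$$
$$G_t=\int_{-\infty}^1f_t(1-t')\,G^0_{t'}\,dt',\qquad \nu_t(d\xi)=c_*f_t(\|\xi-\bar x\|^2+s)\,d\xi .$$
In all cases put $G_{-\infty}\equiv1$. This kernel will correspond to $\theta=0$.

Let $r=(\tau-t)_+$ for $k<\infty$, and $r=1/\lambda$ for $k=\infty$. The total mass $|\nu_t|$ is a constant multiple of $r^{p/2+k-1}$ or of $\lambda^{n/2+1}e^{\lambda\tau}$, respectively. The measure $\nu_t$ is $|\nu_t|$ times the law of $\bar x+\sqrt r\,\zeta$. Here $\zeta$ is uniform on the unit sphere for $k=0$, and otherwise has density proportional to $(1-\|\zeta\|^2)_+^{k-1}$ or to $e^{-\|\zeta\|^2}$.

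**Lemma 1.** *For $-\infty<t<1$, the function $G_t$ is nondecreasing and continuously differentiable on $(0,1)$, and:*

(a) *$\mathcal BG_t(\tau)=(\tau-t)_+^{h+k}$ for $k<\infty$, and $\mathcal BG_t(\tau)=e^{\lambda\tau}$ for $k=\infty$;*

(b) *$\tau G_t'=\int\|\xi\|^n(\bar x\cdot\xi)\,d\nu_t$ and $\mathcal KG_t=\int\|\xi\|^{n+2}d\nu_t$;*

(c) *$G_t\asymp|\nu_t|\,r(\tau+r)^{n/2}$ and $\mathcal KG_t\asymp|\nu_t|(\tau+r)^{n/2+1}$.*

**Proof.** It suffices to treat $k=0$, since the other cases follow by integration against $f_t(1-t')\,dt'$. The ball defining $G_t^0$ is $\{\|\xi\|^2-2\bar x\cdot\xi+t\le0\}$.

For (a), let $e$ be uniform on the unit sphere of $\mathbb R^{p+n}$. The squared length of its projection on $\mathbb R^p$ has the Beta$(p/2,n/2)$ law, so
$$\mathcal BG^0_t(\tau)=c_*\int_{\mathbb R^p}P\big(\|\xi\|^2-2\sqrt\tau\,e\cdot(\xi,0)+t\le0\big)\|\xi\|^nd\xi .$$
The probability depends only on $\|\xi\|$. The radial part of $c_*\|\xi\|^nd\xi$ is that of Lebesgue measure on $\mathbb R^{p+n}$, normalized to give the unit ball volume one. The integral is therefore the normalized volume of a ball of squared radius $(\tau-t)_+$ in $\mathbb R^{p+n}$, which is $(\tau-t)_+^h$.

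For (b), moving $\bar x$ with $t$ fixed gives $\nabla_{\bar x}G^0_t=2\int\|\xi\|^n\xi\,d\nu^0_t$, and $\bar x\cdot\nabla_{\bar x}=2\tau\,d/d\tau$. The divergence theorem for $\|\xi\|^n\xi$ gives $hG_t^0=\int\|\xi\|^n\xi\cdot(\xi-\bar x)\,d\nu_t^0$. Adding the two identities gives the formula for $\mathcal KG_t^0$. Pairing $\zeta$ with $-\zeta$ shows that the derivative is nonnegative. It is continuous at $\tau=t$ because $p\ge3$.

Finally, the average of $\|\xi\|^j$, $j>0$, over the ball or its boundary is of order $(\tau+r)^{j/2}$. This gives (c). ■

**Lemma 2.** *Condition* (M$_k$) *holds if and only if*
$$m=\int_{[-\infty,1)}G_t\,\mu(dt) \tag{2.3}$$
*for a nonnegative measure $\mu$. It holds whenever $m$ is a pointwise limit of finite nonnegative combinations of the $G_t$.*

**Proof.** Up to a constant, $\tau^{h-1}\mathcal Bm$ is the Riemann–Liouville integral of order $n/2$ of $\tau^{p/2-1}m$. Hence $\mathcal B$ is injective, and the first assertion follows from Lemma 1(a).

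Suppose that $m_j\to m$ pointwise for such combinations $m_j$. They are nondecreasing, so $\mathcal Bm_j\to H<\infty$ by dominated convergence. For $k=\infty$, the continuity theorem for Laplace transforms completes the proof. For $k<\infty$, write
$$\mathcal Bm_j(\tau)=\int_{[-\infty,1)}\{(\tau-t)_+/(1-t)\}^{h+k}\mu_j(dt).$$
The integrand is continuous with compact support in $[-\infty,1)$. Also $\mu_j([-\infty,T])\le2^{h+k}\mathcal Bm_j((1+T)/2)$ for $0<T<1$. A vague subsequential limit of $\mu_j$ gives (M$_k$). ■

Under (2.3), $m$ is nondecreasing, so $0\le\varphi\le1$ almost everywhere. By Tonelli's theorem, $m'=\int G_t'\,d\mu$ almost everywhere.

### 2.2. Comparison of risks

**Proposition 1.** *The risk of $\{\varphi(\tau)+v(\tau)\}X$ is at most that of $\hat\theta_\psi$ throughout $\mathbb R^p\times\mathcal F_k$ if and only if $v\in L^2(\beta)$ and*
$$\Delta(G_t,v)\le0\quad\text{for all }t\in[-\infty,1).$$
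*In that case the risk is strictly smaller at $\theta=0$ if $\Delta(1,v)<0$.*

**Proof.** By equivariance, only $\theta=0$ and $\|\theta\|=1$ need be considered. At $\theta=0$, the statistic $\tau=\|X\|^2/\|Y\|^2$ is Beta$(p/2,n/2)$ and independent of $\|Y\|$. The risk is therefore finite exactly when $v\in L^2(\beta)$, and the risk difference is a positive multiple of $\Delta(1,v)$.

For later use, consider more generally $\delta=\phi(\tau,\eta)X$ with $\eta=\log\|Y\|$, and an integrable weight $\chi>0$. Identify $\theta$ with $(\theta,0)$. For fixed $y$, put $\bar x=x/\|y\|$ and substitute $\theta=\|y\|\xi/\|\xi\|^2$. Then
$$\frac{\|y-\theta\|^2}{\|\theta\|^2}=\|\xi-\bar x\|^2+s,\qquad \frac{d\theta}{\|\theta\|^{2h+p+2}}=\frac{\|\xi\|^{n+2}d\xi}{\|y\|^{2h+2}}.$$
The image of $\|y\|^{-2h}dy$ is proportional to $(\beta/\tau)\,d\tau\,d\eta$. Tonelli's theorem gives
$$\begin{aligned}
&\int\frac{\chi(\log\|\theta\|)}{\|\theta\|^{p+2}}\int\|\delta-\theta\|^2\,\|\theta\|^{-2h}f\Big(\frac{\|y-\theta\|^2}{\|\theta\|^2}\Big)dy\,d\theta\\
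&\quad=C\int_{-\infty}^1 f(1-t)\iint\frac\beta\tau\int\chi(\eta-\log\|\xi\|)\Big\|\phi\bar x-\frac{\xi}{\|\xi\|^2}\Big\|^2\|\xi\|^{n+2}d\nu^0_t\,d\tau\,d\eta\,dt .
\end{aligned}\tag{2.4}$$

If $\phi$ does not involve $\eta$, the factor $\int\chi$ cancels. The risk at $\|\theta\|=1$ then has the form $\int f(1-t)R_t(\phi)\,dt$ with $R_t\ge0$. By Lemma 1(b),
$$R_t(\varphi+v)-R_t(\varphi)=C\Delta(G^0_t,v).$$
By Lemma 1(c), both risks are finite if $f$ is normal, or bounded with compact support. For $k=0$, the assertion follows because $\Delta(G_t^0,v)$ is continuous in $t$. For $k\ge1$, it follows because the normalized $f_t$ belong to $\mathcal F_k$, and every member of $\mathcal F_k$ is a mixture of them. ■

This expression shows that Kubokawa's inequality has the robustness mentioned in the introduction.

**Proposition 2.** *If* (1.1) *holds for almost all $w$, then the risk of $\hat\theta_\psi$ is at most that of $X$ throughout $\mathbb R^p\times\mathcal F_0$.*

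**Proof.** For $G=G_t$, use $G'=(\mathcal KG-hG)/\tau$ to obtain
$$-\Delta(G,1-\varphi)=\int\beta\,(\mathcal KG)\frac{\psi^2+2\psi}{w^2}\,d\tau-2h\int\frac{\beta\psi G}{w\tau}\,d\tau .$$
Insert $G(\tau)=\tau^{-h}\int_0^\tau z^{h-1}\mathcal KG(z)\,dz$ in the last term and interchange the integrals. Since $\beta\tau^{-h-1}d\tau=w^{-n/2-1}dw$ and $\tau^{h-1}=\beta w^{n/2-1}$, the right side becomes $\int\beta(\mathcal KG)\,\mathcal I(w)w^{-2}d\tau\le0$. The risk expression in the preceding proof gives the result. ■

## 3. Admissibility among Equivariant Estimators

**Theorem 1.** *Let $p\ge3$, $n\ge1$ and $0\le k\le\infty$, and let $\psi$ be measurable, nonnegative and bounded. Then $\hat\theta_\psi$ is admissible in $\mathcal F_k$ among equivariant estimators if and only if* (M$_k$) *and* (R) *hold.*

### 3.1. Proof of necessity

Assume admissibility. To obtain (M$_k$), we begin with a separation argument of the kind used by Stein (1955).

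Each $\Delta(G_t,\cdot)$ is convex and continuous on $L^2(\beta)$. For $j\ge1$, the set $\{v:\Delta(1,v)\le-1/j\}$ is weakly compact. By Proposition 1, it does not meet the intersection of the weakly closed sets $\{v:\Delta(G_t,v)\le\varepsilon\}$ over all $t$ and all $\varepsilon>0$. So the intersection is already empty for one $\varepsilon$ and finitely many indices $t_i$. Finite-dimensional separation gives $\lambda_0,\lambda_i\ge0$, not all zero, such that
$$\lambda_0\{\Delta(1,v)+1/j\}+\sum_i\lambda_i\{\Delta(G_{t_i},v)-\varepsilon\}\ge0\quad\text{for all }v .$$
Taking $v=0$ shows that $\lambda_0>0$. Put $m_j=1+\sum_i\lambda_iG_{t_i}/\lambda_0$ and take $v=\mathcal Em_j/\mathcal Km_j$. Then
$$\int_0^1\beta\,\frac{(\mathcal Em_j)^2}{\mathcal Km_j}\,d\tau\le\frac1j .$$
This remains true after dividing $m_j$ by $m_j(1/2)\ge1$, so we may assume $m_j(1/2)=m(1/2)=1$.

Let $I=[1-T,T]$ with $1/2<T<1$. The definition of $\mathcal E$ and the Cauchy–Schwarz inequality give
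$$\sup_I|m_j/m-1|\le C_T\int_I|\mathcal Em_j|\le C_T\Big(\frac1j\int_I\mathcal Km_j\Big)^{1/2}\le C_T\{m_j(T)/j\}^{1/2}.$$
Hence $m_j(T)$ is bounded and $m_j\to m$ on $(0,1)$. Lemma 2 gives (M$_k$).

Now suppose that (M$_k$) holds and (R) fails. We construct a better estimator. Put
$$J(\tau)=\int_\tau^1\frac{dz}{z^{p/2}(1-z)\omega(z)},\qquad A=\frac1{\beta s^2m^2J^2},\qquad v=-\frac{\varepsilon}{\beta s(1+\psi)mJ}.$$
Near $0$ we have $m\asymp1$, $J\asymp\tau^{1-p/2}$ and $A\asymp\tau^{p/2-2}$. Integrating over $[\tau,(1+\tau)/2]$ and using (2.1) gives $mJ\ge cs^{-n/2-1}$, so $A\le Cs^{n/2+1}$ near $1$. Since $\beta v^2\le\varepsilon^2A$, we have $v\in L^2(\beta)$. These bounds also make the boundary terms below vanish.

For $G=G_t$, integration by parts gives
$$-2\int\beta(\mathcal EG)v=2\varepsilon\int\frac{(G/m)'}{J}=-2\varepsilon\int\frac{GA}s,
\qquad \int\beta(\mathcal KG)v^2\le\varepsilon^2\int G\{hA-(\tau A)'\}.$$
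Since $J'<0$ and $m'/m\le h/s$,
$$hA-(\tau A)'\le A\{h+p/2-1+2h\tau/s\}\le2hA/s .$$
Thus $\Delta(G_t,v)\le-2\varepsilon(1-h\varepsilon)\int G_tA/s<0$ for all $t$ when $0<\varepsilon<1/h$. By Proposition 1, $\hat\theta_\psi$ is inadmissible. ■

### 3.2. Proof of sufficiency

We use the method of Blyth (1951), with squared cutoff functions as in Brown and Hwang (1982). As $\mu$ may be singular, the estimates have to be derived from $m$ alone. Assume (2.3), and put
$$m_T=\int_{[-\infty,T)}G_t\,d\mu,\qquad \mathcal SG=G+s\,\mathcal KG,\qquad \rho=\min\Big\{1,\Big(\frac{1-T}s\Big)^{h+1}\Big\}.$$

**Lemma 3.** *There is $T_0\in(0,1)$ such that, for $T_0\le T<1$, the function $\mathcal Km_T$ is bounded, and for almost all $\tau$,*
$$\mathcal Sm_T\le Cm(\tau\wedge T),\qquad |\mathcal Em_T|\le\frac{Cm(T)\rho}\tau,\qquad
\mathcal Km_T\ge c\,\frac{m(\tau\wedge T)}{1-\tau\wedge T}\ge c\,\frac{m(T)\rho}{1-T}.$$

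**Proof.** Let $T'=(1+T)/2$. Lemma 1(c) gives
$$G_t(\tau)+(1-T)\mathcal KG_t(\tau)\le CG_t(T')\qquad(t<T,\ 0<\tau<1). \tag{3.1}$$
For finite $k$, this follows from $\tau-t\le2(T'-t)$ and $1-T\le2(T'-t)$. For $k=\infty$, it follows from $\lambda(1-T)<1$. We also have
$$\mathcal SG_t(\tau)\le C\rho\,G_t(T')\qquad(\tau\le T\le t). \tag{3.2}$$
Indeed, the left side vanishes for finite $k$. For $k=\infty$, it is at most $C(1+\lambda s)e^{-\lambda s/2}G_t(T')$, and $\lambda s\ge s/(1-T)$.

Integrate (3.1) and (3.2) against $\mu$, and use $m(T')\le2^hm(T)$. We find that $\mathcal Km_T$ is bounded and that
$$\mathcal Sm_T\le Cm(T)\quad(\tau\ge T),\qquad \mathcal S(m-m_T)\le Cm(T)\rho\quad(\tau\le T). \tag{3.3}$$
Since also $\mathcal Sm_T\le\mathcal Sm\le Cm$, the first inequality of the lemma follows. For nonnegative nondecreasing $G$, we have
$$|\mathcal EG|=|s(1+\psi)G'-h\varphi G|\le C\,\mathcal SG/\tau .$$
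Together with $\mathcal Em_T=-\mathcal E(m-m_T)$ and (3.3), this gives the second inequality.

By (3.3), (2.1) and (2.2), $\mathcal K(m-m_T)\le C\{(1-T)/s\}\mathcal Km$ for $\tau\le T$. Hence there is $L>1$ such that $\mathcal Km_T\ge\mathcal Km/2$ whenever $s\ge L(1-T)$. This is the required lower bound in that range.

Put $T_0=1-1/(2L)$. If $s<L(1-T)$, choose $\tau'$ outside the exceptional null set with $L(1-T)<1-\tau'<2L(1-T)$. By Lemma 1(c), each $\mathcal KG_t$ is uniformly comparable to a nondecreasing function. Therefore
$$\mathcal Km_T(\tau)\ge c\,\mathcal Km_T(\tau')\ge c\,m(T)/(1-T),$$
which gives the lower bound in the remaining range. The last inequality of the lemma follows from (2.1). ■

Write $\ell(T)=-\log(1-T)$. Let $g$ be continuous on $[T_0,1)$, with $0<g\le1/\omega$ and $\int g\,d\ell=\infty$. Define
$$\gamma(t)=\Big(1-\varepsilon\int_{T_0}^{t\vee T_0}g\,d\ell\Big)_+,\qquad m^\varepsilon=\int\gamma(t)^2G_t\,\mu(dt),$$
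and let $T_1<1$ be the first zero of $\gamma$. Then
$$m^\varepsilon=\int_{T_0}^{T_1}m_T\;2\varepsilon\gamma(T)g(T)\,d\ell(T), \tag{3.4}$$
where $2\varepsilon\gamma g\,d\ell$ is a probability measure.

**Lemma 4.** $\displaystyle\int_0^1\beta\tau^{-1/10}\frac{(\mathcal Em^\varepsilon)^2}{\mathcal Km^\varepsilon}\,d\tau\le C\varepsilon$.

The factor $\tau^{-1/10}$ will be needed in Section 4.

**Proof.** For every $T$, we have $\mathcal Km^\varepsilon\ge\gamma(T)^2\mathcal Km_T$. By (3.4) and Lemma 3,
$$\frac{|\mathcal Em^\varepsilon|}{\sqrt{\mathcal Km^\varepsilon}}\le2\varepsilon\int_{T_0}^{T_1}g\,\frac{|\mathcal Em_T|}{\sqrt{\mathcal Km_T}}\,d\ell
\le\frac{C\varepsilon}{\tau s^{n/4}}\int_{T_0}^{T_1}g(T)\sqrt{\omega(T)}\Big(\frac s{1-T}\Big)^{n/4}\sqrt\rho\;d\ell(T).$$
The product of the last two factors is at most $e^{-|\ell(T)-\ell(\tau)|/4}$. The last integral is thus at most $\Phi(\ell(\tau))$, where $\Phi$ is the convolution, in the variable $\ell$, of $e^{-|\ell|/4}$ with $g\sqrt\omega\,1_{[T_0,T_1]}$.

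The squared $L^2$ norm of the latter function is at most $\int_{T_0}^{T_1}g\,d\ell=1/\varepsilon$. By Young's inequality, $\|\Phi\|_2^2+\|\Phi\|_\infty^2\le C/\varepsilon$. The integral in the lemma is at most
$$C\varepsilon^2\int_0^1\tau^{p/2-21/10}\,\Phi(\ell(\tau))^2\,d\ell(\tau).$$
Using the supremum norm for $\tau\le1/2$ and the $L^2$ norm for $\tau>1/2$ gives the bound $C\varepsilon$. ■

Under (R), we may take $g=1/\omega$. Suppose that $(\varphi+v)X$ has risk nowhere larger than that of $\hat\theta_\psi$. Integrate the inequalities of Proposition 1 against $\gamma^2d\mu$. Fubini's theorem applies because $\mathcal Km^\varepsilon$ is bounded, and gives $\Delta(m^\varepsilon,v)\le0$. By the Cauchy–Schwarz inequality and Lemma 4,
$$\int\beta(\mathcal Km_{T_0})v^2\le\int\beta(\mathcal Km^\varepsilon)v^2\le4\int\beta\frac{(\mathcal Em^\varepsilon)^2}{\mathcal Km^\varepsilon}\le C\varepsilon .$$
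Letting $\varepsilon\to0$ gives $v=0$ almost everywhere. This completes the proof of Theorem 1. ■

## 4. Admissibility among All Estimators

We now allow competitors that are not equivariant.

**Theorem 2.** *In the setting of Theorem 1, assume* (M$_k$) *and $\sup_{w\ge1}\Omega(w)<\infty$. Then $\hat\theta_\psi$ is admissible in $\mathcal F_k$ among all estimators.*

The proof needs a version of Proposition 1 that is localized in the scale.

**Lemma 5.** *Assume* (M$_k$)*, and suppose that the risk of $\{\varphi(\tau)+v(\tau,\eta)\}X$ is nowhere larger than that of $\hat\theta_\psi$. Let $\chi(\eta)=e^{-\varepsilon|\eta|}$ with $0<\varepsilon\le1/10$. Then $\iint\chi\beta v^2<\infty$, and for all $t\in[-\infty,1)$,*
$$\iint\chi\beta\Big\{c\tau^{1/10}(\mathcal KG_t)v^2-2(\mathcal EG_t)v-C\varepsilon\tau^{-11/10}(\mathcal SG_t)|v|\Big\}d\tau\,d\eta\le0 . \tag{4.1}$$

**Proof.** Take $\theta=0$ and normal errors with variance $\sigma^2$. Integrating the risks against $\chi(\log\sigma)\sigma^{-3}d\sigma$ gives
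$$\iint\tilde\chi\beta(\varphi+v)^2\le\iint\tilde\chi\beta\varphi^2<\infty,$$
where $\tilde\chi$ is the convolution of $\chi$ with the density of the logarithm of a chi variable on $p+n+2$ degrees of freedom. We have $\tilde\chi\ge c\chi$ and $|\tilde\chi/\chi-1|\le C\varepsilon$. This proves the first assertion and the case $t=-\infty$.

For finite $t$, put $\alpha=\lceil1-t\rceil^{1/2}$ and apply (2.4) with the weight $\chi(\cdot+\log\alpha)$. Writing $\kappa=\|\xi\|/\alpha$ and $Q=\chi(\eta-\log\kappa)/\chi(\eta)$, we get
$$\iint\chi\beta\int Q\Big\{v^2+\frac{2v}\tau\,\bar x\cdot\Big(\varphi\bar x-\frac\xi{\|\xi\|^2}\Big)\Big\}\|\xi\|^{n+2}d\nu_t\,d\tau\,d\eta\le0 . \tag{4.2}$$
For $k\ge1$, this holds for every $t$, by taking $f=f_t$. For $k=0$, it holds for almost every $t$, since $\alpha$ takes only countably many values. With $Q$ replaced by $1$, the inner integral would equal $(\mathcal KG_t)v^2-2(\mathcal EG_t)v$. We estimate the effect of $Q$.

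Suppose that $\nu_t\ne0$. Write $\xi=\bar x+\sqrt r\zeta$, $D=\sqrt{\tau+r}$, $Z=1+\|\zeta\|$ and $\kappa^*=\max(\kappa,1/\kappa)$. Then $\|\xi\|\le DZ$ and $\alpha^2\asymp1+r$, and $\alpha=1$ if $r+s\le1$. Consequently
$$\kappa^*\le\frac{CDZ^2}{\sqrt\tau\,\|\xi\|},\qquad \min(1,|\kappa-1|)\le Z\min(1,\sqrt{r+s}).$$
From $|\log Q|\le\varepsilon\log\kappa^*$, we obtain
$$Q\ge(\kappa^*)^{-1/5},\qquad |Q-1|\le C\varepsilon\min(1,|\kappa-1|)(\kappa^*)^{1/5}.$$
The event $\{\bar x\cdot\zeta\ge0,\ 1/2\le\|\zeta\|\le1\}$ has a fixed positive probability, and $\|\xi\|\ge D/2$ on it. Hence
$$\int Q\|\xi\|^{n+2}d\nu_t\ge c\tau^{1/10}\mathcal KG_t .$$

Next, $\|\xi\|^2\,\|\bar x-\xi/\|\xi\|^2\|^2\le r\|\zeta\|^2+s$ and $(1-\varphi)^2\tau\le s\psi$. Therefore
$$\|\xi\|\,\big\|\varphi\bar x-\xi/\|\xi\|^2\big\|\le CZ\sqrt{r+s}.$$
All moments of $Z$ are finite. Replacing $Q$ by $1$ in the linear term of (4.2) thus changes the inner integral by at most
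$$C\varepsilon|v|\,\tau^{-3/5}\,|\nu_t|\,D^{n+1}\sqrt{r+s}\,\min(1,\sqrt{r+s}).$$
By Lemma 1(c), $\mathcal SG_t\asymp|\nu_t|D^n(r+sD^2)$. Moreover,
$$D\sqrt{r+s}\,\min(1,\sqrt{r+s})\le C(r+sD^2)/\sqrt\tau ,$$
because the left side is at most $\sqrt2(r+s)$ for $\tau\ge1/2$, and at most $D^2/\sqrt\tau$ for $\tau<1/2$. So (4.2) implies (4.1).

For $k=0$, the left side of (4.1) is continuous in $t$ by dominated convergence. The inequality therefore extends to every $t$. ■

**Proof of Theorem 2.** Suppose that some estimator dominates $\hat\theta_\psi$. By strict convexity of the loss, its midpoint with $\hat\theta_\psi$ also dominates, strictly so at $\theta=0$ under normal errors. Averaging over $O(p)\times O(n)$ preserves both properties and gives an estimator $\{\varphi+v(\tau,\eta)\}X$. It suffices to show that $v=0$.

Take $g$ to be the constant $1/\sup\omega$, so that $\ell(T_1)\le C/\varepsilon$. Put
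$$K_\varepsilon=\tau^{1/10}\mathcal Km^\varepsilon,\qquad e_\varepsilon=|\mathcal Em^\varepsilon|+\varepsilon\tau^{-11/10}\mathcal Sm^\varepsilon .$$
Integrating (4.1) against $\gamma^2d\mu$ gives
$$\iint\chi\beta K_\varepsilon v^2\le C\iint\chi\beta e_\varepsilon|v| . \tag{4.3}$$
For $T_0\le T\le T_1$, Lemma 3 gives
$$\int_0^1\beta\tau^{-23/10}\frac{(\mathcal Sm_T)^2}{\mathcal Km_T}\,d\tau\le C\int_0^T\tau^{p/2-23/10}\,\omega\,d\ell+C\omega(T)\le\frac C\varepsilon .$$
By (3.4) and the Cauchy–Schwarz inequality, the same bound holds with $m^\varepsilon$ in place of $m_T$. Together with Lemma 4, this yields
$$\int_0^1\beta e_\varepsilon^2/K_\varepsilon\,d\tau\le C\varepsilon . \tag{4.4}$$

We finish with a two-step argument of the type used by James and Stein (1961). Since $\int\chi=2/\varepsilon$, (4.3) and (4.4) show that the left side of (4.3) is bounded in $\varepsilon$. As $\varepsilon\downarrow0$, it increases to
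$$N(v)^2=\iint\beta\tau^{1/10}(\mathcal Km)v^2,$$
which is therefore finite. Splitting the right side of (4.3) at $|\eta|=L$ and using (4.4) again bounds that side by
$$C\sqrt{L\varepsilon}\,N(v)+C\,N(v1_{\{|\eta|>L\}}).$$
Let $\varepsilon\to0$ and then $L\to\infty$. We obtain $N(v)=0$. ■

**Corollary 1.** *In the setting of Theorem 1, suppose that $\psi(w)\to a$ as $w\to\infty$. If $a=a_0$, suppose also that $\int_1^\infty|\psi(w)-a_0|w^{-1}dw<\infty$. Then $\hat\theta_\psi$ is admissible in $\mathcal F_k$ among all estimators if and only if* (M$_k$) *holds and $a\ge a_0$.*

**Proof.** If $a<a_0$, then $\Omega$ grows at least like a positive power of $w$, and (R) fails. Otherwise $\Omega$ is bounded on $[1,\infty)$. Apply Theorems 1 and 2. ■

## 5. Explicit Conditions and Examples

### 5.1. Checking the monotonicity condition

Let $k<\infty$ and $d=h+k$. Whenever the right derivatives at $0$ exist, put
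$$c_j=\frac{H^{(j)}(0)}{d(d-1)\cdots(d-j+1)} .$$
We use two classical facts about moments on $[0,\infty)$; see Karlin and Studden (1966).

First, for integer $d$, a vector $(c_0,\dots,c_d)$ is the moment vector of a nonnegative measure, with a nonnegative amount added to its last entry, if and only if
$$(c_{i+j})_{0\le i,j\le d/2}\quad\text{and}\quad(c_{i+j+1})_{0\le i,j\le(d-1)/2}\quad\text{are nonnegative definite.} \tag{5.1}$$

Second, if $c_0,\dots,c_q$ are the moments of a nonnegative measure $\pi$, they determine a Gaussian quadrature measure $\pi_*$ with the same moments. It has at most $(q+1)/2$ atoms, an atom at $0$ counting one half. It satisfies $\int\phi\,d\pi_*\le\int\phi\,d\pi$ whenever $\phi^{(q+1)}\ge0$ on $[0,\infty)$.

**Proposition 3.** (a) *Let $p+n$ be even. Then* (M$_k$) *holds if and only if $H$ extends to a $C^{d-1}$ function on $[0,1)$, $H^{(d-1)}$ is convex, $c_d$ is finite, and* (5.1) *holds.*

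(b) *Let $p+n$ be odd and $q=d-1/2$. Then* (M$_k$) *holds if and only if $H$ extends to a $C^q$ function on $[0,1)$, the numbers $c_0,\dots,c_q$ are moments of a nonnegative measure on $[0,\infty)$, and*
$$H(\tau)-\int(1+\lambda\tau)^d\,\pi_*(d\lambda)$$
*is the Riemann–Liouville integral of order $d$, taken from $0$, of a nonnegative nondecreasing function.*

**Proof.** Separating $t<0$ from $t\ge0$, we can write (M$_k$) as
$$H(\tau)=\int_{[0,\infty)}(1+\lambda\tau)^d\,\pi(d\lambda)+\int_{[0,1)}(\tau-t)_+^d\,\mu(dt). \tag{5.2}$$
For integer $d$, the first integral and the atom of $\mu$ at $0$ form the Taylor polynomial $\sum_j\binom djc_j\tau^j$. The rest is the Taylor remainder, with $\mu=dH^{(d)}/d!$ on $(0,1)$. This proves (a).

In (b), the conditions give (5.2) with $\pi=\pi_*$, so they are sufficient. Conversely, (5.2) implies that $H\in C^q[0,1)$ and that $c_0,\dots,c_q$ are the moments of $\pi$. Comparison of power series, followed by analytic continuation in $\lambda$, gives
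$$(1+\lambda\tau)^d-\sum_{j\le q}\binom dj(\lambda\tau)^j=\frac1{\Gamma(1/2)^2}\int_0^\tau(\tau-t)^d\,\frac{\lambda^{q+1}}{1+\lambda t}\,\frac{dt}{\sqrt t}.$$
The $(q+1)$th derivative of $\lambda^{q+1}/(1+\lambda t)$ in $\lambda$ is $(q+1)!\,(1+\lambda t)^{-q-2}>0$. Hence $\int(1+\lambda\tau)^d\,d(\pi-\pi_*)$ is a nonnegative mixture of the functions $(\tau-t)_+^d$, $t>0$. So (5.2) also holds with $\pi_*$ and a larger $\mu$, which is the stated condition. ■

### 5.2. Robustness of inadmissibility

**Corollary 2.** *In the setting of Theorem 1, suppose that an equivariant estimator dominates $\hat\theta_\psi$ in the normal model with unknown variance. Then, for some finite $k$, a single equivariant estimator dominates $\hat\theta_\psi$ throughout $\mathcal F_k$. Under the assumptions of Corollary 1, the same conclusion follows if any estimator dominates $\hat\theta_\psi$ in the normal model.*

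**Proof.** By Theorem 1 and Corollary 1, it suffices to show that (M$_k$) for all finite $k$ implies (M$_\infty$). The right side of (M$_k$) extends $H$ to a nonnegative nondecreasing function on $(-\infty,1)$ whose forward differences up to order $k$ are nonnegative. By Helly's theorem, a subsequence of these extensions converges pointwise. The limit extends $H$ and has nonnegative forward differences of every order. Bernstein's theorem (Widder (1941), Chapter IV) represents such a function as $\int_{[0,\infty)}e^{\lambda\tau}\mu(d\lambda)$. ■

### 5.3. Examples

**Example 1 (Discontinuous estimators).** Under (M$_0$), the function $\int\mathcal KG_t\,d\mu$ is continuous on $(0,1)$, by (3.1) and dominated convergence. By (2.2), $\psi$ then agrees almost everywhere with a continuous function. So every bounded nonnegative $\psi$ with a jump in $(0,\infty)$ can be improved simultaneously for all $f\in\mathcal F_0$. This applies to preliminary test estimators and to the step functions in Example 1 of Kubokawa (2009). ■

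**Example 2 (Stein's estimator).** Consider $\{1-a/(b+W)\}X$ with $a,b>0$. Up to a constant,
$$m(\tau)=(1-\tau)^{-h/(1+a)}\Big\{1-\Big(1-\frac{1+a}b\Big)\tau\Big\}^{-ha/(1+a)}=E(1-\tau V)^{-h},$$
where $V=1-(1+a)B/b$ and $B$ has the Beta$(ha/(1+a),\,h/(1+a))$ law. By Euler's integral,
$$H(\tau)=E(1-\tau V)^{-p/2}.$$
Near $0$, this is the moment generating function of $V$ times an independent gamma variable. Thus (M$_\infty$) holds exactly when $V\ge0$ almost surely. By Corollary 1, the estimator is admissible under normality if and only if $a\ge a_0$ and $b\ge1+a$. Admissibility for $a=a_0$, $b=1+a_0$ is due to Maruyama and Strawderman (2023).

Now let $p+n$ be even and $k<\infty$. The even derivatives of $H$ are positive, so $H^{(d+1)}\ge0$ on $[0,1)$ if and only if $EV^{d+1}\ge0$. The estimator is therefore admissible in $\mathcal F_k$ among all estimators if and only if $a\ge a_0$, $EV^{d+1}\ge0$, and (5.1) holds with
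$$c_j=\frac{\Gamma(p/2+j)\,(d-j)!}{\Gamma(p/2)\,d!}\,EV^j .$$

For instance, take $p=3$, $n=1$, $a=a_0=1/3$, and put $y=3b-1$. The first three moments of $3bV$ are $y$, $y^2+1$ and $y^3+3y-1$. We obtain the following exact ranges.

| Error densities | Admissible if and only if | Smallest admissible $b$ |
|---|---|---|
| all spherical | $y^3+3y-1\ge0$ | $\approx0.441$ |
| unimodal spherical | $y\ge0$ and $9y^4+32y^2-14y-5\ge0$ | $\approx0.540$ |
| normal | $y\ge3$ | $4/3$ |

■

**Example 3 (Admissible minimax estimators of every order).** Fix $k<\infty$. Put
$$\tilde m=s^{-n/2-1}+\varepsilon G_{1/2},\qquad 1+\psi=\frac{h\tilde m}{s\,\mathcal K\tilde m}.$$
The function $m$ of this $\psi$ is proportional to $\tilde m$. For $\varepsilon=0$, we get $\psi_*(w)=a_0w/(1+a_0+w)$, which satisfies (M$_\infty$) by Example 2, and hence (M$_k$).

Both $G_{1/2}$ and $\mathcal KG_{1/2}$ are bounded and vanish for $w\le1$. Therefore $|\psi-\psi_*|\le C\varepsilon\psi_*$, with $C$ independent of $\varepsilon$. As $\psi_*$ increases to $a_0$,
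$$\mathcal I(w)\le\psi_*(w)\{a_0+2-2(1+a_0)+C\varepsilon\}<0$$
for small $\varepsilon>0$. By Proposition 2, the risk of $\hat\theta_\psi$ is at most that of $X$ for every $f\in\mathcal F_0$. So $\hat\theta_\psi$ is minimax for the loss divided by the error variance.

Condition (M$_k$) holds and $\omega$ is bounded, so $\hat\theta_\psi$ is admissible in $\mathcal F_k$ among all estimators. On the other hand, $H$ is an analytic function plus a positive multiple of $(\tau-1/2)_+^d$. It is not of class $C^{\lceil d\rceil}$, as (M$_{k+1}$) would require. Hence $\hat\theta_\psi$ is inadmissible in $\mathcal F_{k+1}$, and no fixed $k$ suffices in Corollary 2.

For $p=3$ and $k=0$, Lemma 1(c) gives $\mathcal KG_{1/2}\asymp(\tau-1/2)_+^{1/2}$, so $\psi$ has right derivative $-\infty$ at $w=1$. The inequality of Efron and Morris (1976),
$$4(1+\psi)\psi'\ge(n+2)(\psi-2a_0)\psi/w,$$
bounds $\psi'$ from below near $w=1$, and therefore fails. This estimator is admissible in $\mathcal F_0$ and minimax, and it satisfies the integral inequality (1.1) but not the differential inequality. ■
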